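# On the limits of stability in general Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two decision makers analyse the same data with likelihood models that differ by at most $\epsilon$ in total variation. How closely can their posterior predictives be made to agree when both models are wrong? Existing guarantees for general models contain a remainder of the order of the misspecification $\gamma$, which does not vanish with $\epsilon$. We determine the best guarantee available to any updating rule. For densities bounded by $M$ it has order $\epsilon+\min\{\gamma,\sqrt{M\epsilon}\}$, however large the sample. For $n$ observations on $k$ points it has order $\epsilon+\min\{\gamma,\epsilon^{2/3}r^{1/3}\}$, where $r=k/(n\log n)+\sqrt{k/(n\log n)}$. These rates are sharp up to constants for models of fixed size, whenever $\epsilon$ is polynomially larger than $n^{-1/2}$. They are attained by an explicit posterior that uses no density estimate, requires no convexity, and extends to continuous parametric models. The lower bounds hold for models with only two elements. In particular, on a finite space, stability of order $\epsilon$ requires as much data as estimating the total variation distance from the model to the truth to within $\epsilon$.

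## 1 Introduction

A decision maker (DM) with prior $\pi$, likelihood model $F=(f_\theta)_{\theta\in\Theta}$ and observations $x_1,\dots,x_n$ reports the predictive distribution
$$m_F=\int f_\theta\,\pi_F(d\theta),\qquad \pi_F(d\theta)\propto\exp\Big\{-\sum_{l=1}^n\ell(x_l,f_\theta)\Big\}\pi(d\theta).\tag{1}$$
The logarithmic loss gives Bayes' rule, and other losses give the general Bayesian updates of Bissiri, Holmes and Walker (2016). Probabilities can be elicited only to some accuracy $\epsilon$. The DM could therefore just as well have chosen any model $H=(h_\theta)$ that is within total variation distance (TV) $\epsilon$ of $F$ at each $\theta$.

Jewson, Smith and Holmes (2019) asked whether the update can be chosen so that $m_F$ and $m_H$ are close, whatever the data generating density $g$. For updates targeting TV, and given a density estimate of $g$, they bounded $\mathrm{TV}(m_F,m_H)$ by $\epsilon$ plus a remainder. The remainder is at least twice the distance from $g$ to the nearer model. They noted that it survives as $\epsilon\to0$ and left its tightness open.

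For their updates some remainder is necessary. Let $g$ be a fair coin, let $F$ consist of coins with biases $(1/4+\epsilon,\,3/4)$, and let $H$ have biases $(1/4,\,3/4-\epsilon)$. Under the Kullback–Leibler, TV, Hellinger and $\beta$-divergences alike, the first posterior concentrates on the first coin and the second posterior on the second. For small $\epsilon$ the predictives end up $1/2-2\epsilon$ apart.

This leaves the question of what the best possible rule can do. Write $\gamma$ for the distance from $g$ to the model. We show that the optimal disagreement has order
$$\epsilon+\min\{\gamma,\sqrt{M\epsilon}\}\qquad\text{or}\qquad\epsilon+\min\{\gamma,\epsilon^{2/3}r^{1/3}\},\tag{2}$$
for bounded densities and for finite sample spaces respectively. Thus the misspecification can be removed from the bound, at a cost that no method can avoid.

Section 2 discusses earlier work and Section 3 constructs the update. Section 4 states the results, Section 5 gives examples and Section 6 lists what remains open. The proofs are in the Appendix.

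## 2 Related work

Gustafson and Wasserman (1995) and Smith and Rigat (2012) study sensitivity to the prior. The fragility of Bayes' rule under small changes of model is shown by Owhadi, Scovel and Sullivan (2015) and by Acemoglu, Chernozhukov and Yildiz (2016). Cvetković and Lie (2025) give two-sided perturbation bounds for it. These results concern Bayes' rule, whereas our lower bounds apply to every procedure.

The closest work is that of Jewson et al. (2019). Its published version (2024) allows different parameter spaces and concentrates on the $\beta$-divergence. Its bound between two predictives still contains the posterior mean of $\mathrm{TV}(g,f_\theta)$. Jewson (2026) surveys the area.

Estimators and posteriors built from pairwise tests satisfy oracle inequalities without a density estimate (Yatracos, 1985; Bousquet, Kane and Moran, 2019; Baraud and Birgé, 2020; Baraud, 2024). Applying a TV oracle inequality to both models gives the $\gamma$ branch of (2), so that upper bound is not new. Our tests are smoothed versions of those in this literature.

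The finite case draws on tolerant testing and distance estimation (Valiant and Valiant, 2011; Jiao, Han and Weissman, 2018). The functional in Lemma 1 is modelled on the rescaled chi-squared statistic of Canonne, Jain, Kamath and Li (2022). Lemma 5 adapts their moment-matching lower bound, which follows Wu and Yang (2016). We need the additional property that one of the two priors is constant outside a small set, which can then be moved cheaply from one hypothesis to the other.

Inverse power weights go back to Shepard (1968), and Lemma 4 is in the spirit of Lipschitz extension from doubling spaces (Lee and Naor, 2005). Epasto, Mahdian, Mirrokni and Zampetakis (2020) prove logarithmic trade-offs between accuracy and smoothness for soft maxima, and Proposition 1 is a version of that phenomenon. Our posterior has the form of a coarsened posterior (Miller and Dunson, 2019) with a Pareto distribution for the coarsening radius.

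## 3 Updating with power-law weights

Densities are taken with respect to a probability measure $\nu$, so that $\mathrm{TV}(f,h)=\frac12\int|f-h|\,d\nu$. The observations are independent with density $g$. We work in two settings.

- In the *bounded setting*, $g\le M$.
- In the *finite setting*, $\nu$ is uniform on $k\ge2$ points and $g$ is unrestricted. We put
$$r=\frac{k}{n\log n}+\sqrt{\frac{k}{n\log n}}.$$

Fix $\delta\in(0,1/2)$ and set $\zeta=n^{-1/2+\delta}$. Throughout, $n$ exceeds a threshold depending only on $\delta$. The positive constants $c,C$ depend only on $\delta$ and may change between appearances.

The update uses a prior $\pi$, a number $d\ge1$ and a grid $\Theta_0\subseteq\Theta$ of $N$ points. For $i,j\in\Theta_0$ and a resolution $\eta>0$, the evidence for $f_j$ against $f_i$ is
$$\hat T^\eta_{ij}=\frac1n\sum_{l=1}^n\phi^\eta_{ij}(x_l)-\int\phi^\eta_{ij}f_i\,d\nu,\qquad \phi^\eta_{ij}=\frac{f_j-f_i}{|f_j-f_i|+\eta(f_i+f_j+1)}.\tag{3}$$
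Perturbing the model by $\epsilon$ can reverse the sign of $\phi^\eta_{ij}$ on a set of mass about $\epsilon/\eta$. The evidence is therefore stable only if $g-f_i$ is small on such sets. In the bounded setting $M$ controls this. In the finite setting the data must certify it, through the following statistic.

**Lemma 1** (A Lipschitz measure of fit). In the finite setting there are a functional $G(g,f)$ and an explicit statistic $\hat G(f)$ with the following properties for all densities $g,f,h$.

- **G1** $\displaystyle G(g,f)\ge c\int\frac{(g-f)^2}{|g-f|+r(f+1)}\,d\nu$.
- **G2** $G(g,g)=0$ and $|G(g,f)-G(g,h)|\le C\,\mathrm{TV}(f,h)$.
- **G3** $P_g\{|\hat G(f)-G(g,f)|>\zeta\}\le2\exp(-cn^{3\delta/2})$.

In the finite setting choose $K\in[1,n]$ and let $\eta_*=r/K+K\zeta$. In the bounded setting let $K=\eta_*=1$ and $G=\hat G=0$. Score each grid point by
$$V_i=\max\Big\{K\big(\hat G(f_i)-\zeta\big)_+,\ \max_{j\in\Theta_0}\sup_{0<\eta\le\eta_*}\min(\eta,\hat T_{ij}^\eta)\Big\}.\tag{4}$$
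A test at resolution $\eta$ affects $V_i$ only when the first term is below $\eta$, that is, when the fit is good enough to trust that test. The *power-law posterior* is
$$\pi_F(d\theta)\propto U(\theta)^{-2(d+1)}\pi(d\theta),\qquad U(\theta)=n^{-1/2}+\min_{i\in\Theta_0}\{V_i+\mathrm{TV}(f_i,f_\theta)\},\tag{5}$$
and its predictive is $m_F=\int f_\theta\,\pi_F(d\theta)$.

## 4 Theoretical contribution

### 4.1 Notions of stability

Models $F$ and $H$ on the same parameter space are *$\epsilon$-neighbours* if $\mathrm{TV}(f_\theta,h_\theta)\le\epsilon$ for every $\theta$. The misspecification of $F$ is $\mathrm{mis}(g,F)=\inf_\theta\mathrm{TV}(g,f_\theta)$.

A *rule* assigns a probability distribution $m_F$ to each model $F$ and sample of size $n$, measurably in the sample. It is a *posterior rule* if $m_F$ is always a mixture of the $f_\theta$. Both (1) and (5) define posterior rules.

**Definition 1** (Optimal instability). Fix $\Theta$ and a class $\mathcal G$ containing all the densities under consideration. For a rule $m$, put
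$$\mathrm{Err}(m)=\sup_{F,\theta}E_{f_\theta}\mathrm{TV}(m_F,f_\theta),\qquad \mathrm{Ins}(m)=\sup_{F,H,g}E_g\mathrm{TV}(m_F,m_H).$$
The second supremum is over $\epsilon$-neighbours $F,H$ and densities $g$ with $\mathrm{mis}(g,F)\le\gamma$. Both predictives use the same sample. Define
$$S(\epsilon,\gamma)=\inf\{\mathrm{Ins}(m):\ m\text{ is a posterior rule and }\mathrm{Err}(m)\le\epsilon\}.$$

The constraint on $\mathrm{Err}$ excludes rules that gain stability by ignoring the data. Taking $\gamma=1$ allows arbitrary misspecification.

### 4.2 Conditions on the model

The upper bound needs only a restriction on the size of the model. Models are assumed jointly measurable in $(\theta,x)$.

**Condition 1** (Finite dimension). Write $B(\theta,s)=\{\theta':\mathrm{TV}(f_\theta,f_{\theta'})\le s\}$.

- **R1** $\pi(B(\theta,2s))\le2^d\pi(B(\theta,s))$ for all $\theta$ and all $s>0$.
- **R2** The balls $B(i,n^{-2})$, $i\in\Theta_0$, cover $\Theta$, and $2\le N\le\exp(n^\delta)$.

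A model with $N$ elements, for $N$ in this range, satisfies the condition with the uniform prior and $d=\log_2N$. So does a family indexed by a cube, for a suitable $d$ and large $n$, if TV is comparable to Euclidean distance and the prior density is bounded above and below. In that case $N$ is polynomial in $n$.

### 4.3 The optimal instability

**Theorem 1** (Square-root and two-thirds laws). Let $\Theta=\{1,\dots,N\}$ with $2\le N\le\exp(n^\delta)$, and let $\zeta\le\epsilon\le1$ and $0\le\gamma\le1$. Assume one of the following.

- **(a)** $\nu$ is atomless, $\mathcal G$ consists of the densities bounded by $M\ge2$, and $R=\sqrt{M\epsilon}$.
- **(b)** $\mathcal G$ consists of all densities on $k$ points, and $R=\epsilon^{2/3}r^{1/3}$.

Then
$$c\,\big(\epsilon+\min\{\gamma,R\}\big)\ \le\ S(\epsilon,\gamma)\ \le\ C\log N\,\big(\epsilon+\min\{\gamma,R\}\big).$$

For fixed $N$ this determines $S$ up to constants, uniformly in all the other parameters. To interpret it, take $\gamma=1$ and $\epsilon$ small.

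With bounded densities, a disagreement of at most $s$ requires elicitation to accuracy of order $s^2/M$. More data do not relax this requirement.

On $k$ points, the disagreement is $O(\epsilon)$ exactly when $n\log n$ is at least of order $k/\epsilon^2$. This is the amount of data needed to estimate $\mathrm{TV}(g,f)$ to within $\epsilon$ (Jiao et al., 2018). Up to the logarithm, it is the amount needed to estimate $g$ itself. Weaker agreement is much cheaper: the disagreement tends to zero if and only if $\epsilon\to0$ and $\epsilon^2k/(n\log n)\to0$. This can hold with $n$ polynomially smaller than $k$.

### 4.4 Stability of the power-law posterior

**Theorem 2** (Finite sample accuracy and stability). Assume the following.

- $F$ satisfies Condition 1.
- $H$ is any $\epsilon$-neighbour of $F$, where $\zeta\le\epsilon\le1$.
- Both models are updated by (5) with the same $\pi,\Theta_0,d,K$.

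Then
$$E_g\int\mathrm{TV}(g,f_\theta)\,\pi_F(d\theta)\le C\Big(K\,\mathrm{mis}(g,F)+\sqrt{\frac{\log N}{n}}\Big)\tag{6}$$
and
$$E_g\mathrm{TV}(m_F,m_H)\le Cd\Lambda,\qquad \Lambda=\begin{cases}\sqrt{M\epsilon}&\text{in the bounded setting,}\\ K\epsilon+r/K^2&\text{in the finite setting.}\end{cases}\tag{7}$$

The bound (7) does not involve the misspecification. It needs neither a unique best parameter nor an assumption that the posterior concentrates. In the bounded setting the models themselves may be unbounded, and the update does not need to know $M$, $\epsilon$ or $\gamma$. In the finite setting, $K$ trades sensitivity against an additive error. The choice $K=(r/\epsilon)^{1/3}$ gives the two-thirds law.

### 4.5 Limits that apply to every rule

**Theorem 3** (Lower bound). Under the assumptions of Theorem 1, every rule, whether or not it is a posterior rule, satisfies
$$\mathrm{Ins}(m)+\mathrm{Err}(m)\ge c\min\{\gamma,R\}-C\epsilon.$$
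In case (a), this holds without the term $-C\epsilon$, for all $n\ge1$ and all $\epsilon>0$.

Letting $M\to\infty$ addresses the remainder of Jewson et al. (2019). If the densities are unrestricted and $\mathrm{Err}(m)$ is small compared with $\gamma$, a remainder of order $\gamma$ is unavoidable at every sample size, however small $\epsilon$ is.

The factor $d$ in (7) is also needed.

**Proposition 1** (The cost of dimension). Let $A\ge1$, let $J\ge4A$ be even, let $0<\gamma\le1/(5A)$ and put $\epsilon=4A\gamma/J$. There is an $N\le4^{J+1}$ for which the following holds on $N+1$ points, for models with $N$ elements and every $n$. If a posterior rule satisfies $E_g\mathrm{TV}(g,m_F)\le A\gamma$ whenever $\mathrm{mis}(g,F)\le\gamma$, then
$$\mathrm{Ins}(m)\ge\frac\gamma5=\frac{J\epsilon}{20A}.$$

For $K=1$ and large $n$, the power-law posterior meets this accuracy requirement with constant $A$ and has instability $O(\epsilon\log N)$. The proposition shows that this order cannot be improved.

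## 5 Examples

**Coins.** In the example of Section 1 we have $k=2$ and $r\le\zeta$. The power-law posterior with $K=1$ gives expected disagreement $O(\epsilon)$ once $\zeta\le\epsilon$. The four divergence-based updates give disagreement close to $1/2$.

**Gaussian errors.** Let $F$ be the Gaussian location family on a compact interval, with a uniform prior, and let $\nu$ be the Cauchy distribution. Let $H$ be any $\epsilon$-neighbour, such as a rescaled Student-$t$ family. If $g$ has density at most $M$ with respect to $\nu$, the two predictives differ by $O(\sqrt{M\epsilon})$ for all large $n$. This includes bimodal $g$, for which the best fitting location need not be unique.

**Categorical data.** For records with $p$ binary attributes, $k=2^p$. At a fixed elicitation accuracy, a guarantee of close agreement over all models and all $g$ requires a sample size exponential in $p$. This is so even for a choice between two distributions.

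## 6 Further work

The rates above are worst cases over models and data generating densities. Smoothness of both could improve the square-root law, and the optimal rate over smoothness classes remains open. So do the range $\epsilon<n^{-1/2+\delta}$ and the exact dependence on $N$ when $R$ is much larger than $\epsilon$.

The update (5) does not come from an additive loss, so it must be recomputed when new data arrive. Its grid grows exponentially with the dimension, and its constants have not been optimised. An efficient version would be needed for routine use.

## 7 Appendix

### 7.1 Proof of Lemma 1

We replace the integrand in G1 by an entire function that has a well behaved unbiased estimator under Poisson sampling.

**Step 1: smoothing.** For $v\ge0$ and real $y$, put $W(v,y)=|y^2-v|+\sqrt{1+v}$. Since $W\ge\max(1,|y|)$,
$$(1+|z|)^{-2}\le \frac{W(v,y+z)}{W(v,y)}\le(1+|z|)^2\qquad(z\in\mathbb R).\tag{8}$$
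Let $\chi$ be the probability density proportional to $(\sin(z/4)/z)^8$. It is even and entire, with $|\chi(z)|+|\chi'(z)|\le Ce^{2|\operatorname{Im}z|}(1+|z|)^{-8}$. Hence
$$\kappa(v,y)=\int_{\mathbb R}\frac{\chi(y-y')}{W(v,y')}\,dy'$$
is even and entire in $y$, of exponential type at most 2.

Almost everywhere, $|\partial_vW^{-1}|\le\frac32W^{-2}$ and $|\partial_yW^{-1}|\le2|y|W^{-2}$. Convolve these with $\chi$, or with $\chi'$ for the second derivative, and use (8). For real $y$ this gives
$$c/W\le\kappa\le C/W,\qquad|\partial_v\kappa|\le CW^{-2},\qquad|\partial_y\kappa|+|\partial_y^2\kappa|\le C(1+|y|)W^{-2}.$$
Evenness gives $\partial_y\kappa(v,0)=0$. Integrating the second derivative when $|y|\le1$, and using (8), we obtain $|\partial_y\kappa|\le C|y|W^{-2}$ for all real $y$.

Define the entire function $\Gamma(v,\cdot)$ by $\Gamma(v,y^2)=(y^2-v)^2\kappa(v,y)$. Its derivative in the second argument $u=y^2$ is
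$$\partial_u\Gamma(v,y^2)=2(y^2-v)\kappa+(y^2-v)^2\,\frac{\partial_y\kappa}{2y}.\tag{9}$$
For $u,v\ge0$ the preceding bounds give
$$\Gamma(v,u)\ge\frac{c(u-v)^2}{|u-v|+\sqrt{1+v}},\qquad|\partial_v\Gamma|+|\partial_u\Gamma|\le C.\tag{10}$$
An entire function of exponential type at most 2 that is bounded by $C$ on the real line is bounded by $Ce^{2|\operatorname{Im}y|}$ everywhere (Boas, 1954, Theorem 6.2.4). Applied to (9), this yields
$$|\partial_u\Gamma(v,z)|\le Ce^{2|\operatorname{Im}\sqrt z|}\qquad(z\in\mathbb C),\tag{11}$$
uniformly in $v$.

**Step 2: the functional.** Let $L=(\delta/4)\log n$ and $\sigma=2k/(nL)$, and define
$$G(g,f)=\sigma\int\Gamma(f/\sigma,g/\sigma)\,d\nu.$$
Property G2 follows from (10) and $\Gamma(v,v)=0$. Property G1 follows from (10) and $\sqrt{\sigma^2+\sigma f}\le Cr(f+1)$.

**Step 3: estimation.** For each point $x$, let $\Phi_x(z)=\Gamma(f(x)/\sigma,Lz)/L$ and $\lambda_x=ng(x)/(2k)$. Then $G(g,f)=\frac2n\sum_x\Phi_x(\lambda_x)$.

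For entire $\Phi$, write $\Phi^\#(j)$ for the $j$th derivative of $e^z\Phi(z)$ at zero. Taylor expansion gives the classical identity $E\Phi^\#(Z)=\Phi(\lambda)$ for $Z\sim\mathrm{Poisson}(\lambda)$. Also, $\Phi^\#(j+1)-\Phi^\#(j)=(\Phi')^\#(j)$.

For $j\ge1$ we have
$$j\cos t+2\sqrt{Lj}\,|\sin(t/2)|\le j+L-j\sin^2(t/2).$$
Cauchy's formula on $|z|=j$, together with (11) and Stirling's formula, therefore gives
$$|(\Phi_x')^\#(j)|\le Ce^L\,\frac{j!\,e^j}{j^j}\int_{-\pi}^\pi e^{-j\sin^2(t/2)}\,dt\le Ce^L.$$
The same bound is immediate for $j=0$.

Imagine the sample continued indefinitely. Let $Q_l=\frac2n\sum_x\Phi_x^\#(Z_x)$, where the $Z_x$ are the counts among the first $l$ observations. Adding or removing one observation changes this statistic by at most $b=Cn^{-1+\delta/4}$.

If $J\sim\mathrm{Poisson}(n/2)$ is independent of the sample, then $EQ_J=G(g,f)$. Define $\hat G(f)$ by averaging $Q_{\min(J,n)}$ over $J$ alone. It depends only on $x_1,\dots,x_n$, and its bias is at most $bE(J-n)_+\le b\le\zeta/2$. Replacing one observation changes it by at most $2b$. McDiarmid's inequality bounds the probability of a deviation of $\zeta/2$ from its mean by $2\exp\{-\zeta^2/(8nb^2)\}$. This proves G3. $\square$

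### 7.2 Proof of Theorem 1

We deduce the result from Theorems 2 and 3, which are proved below.

For the upper bound, take the uniform prior, $\Theta_0=\Theta$ and $d=\log_2N$. By (6), $\mathrm{Err}\le Cn^{-1/2+\delta/2}\le\epsilon$ for every $K$. For $K=1$, applying (6) to both models gives $\mathrm{Ins}\le C(\gamma+\epsilon)$. Together with (7), this settles case (a). It also settles case (b) when $R\ge\gamma$ or $r\le\epsilon$. In the remaining case, $K=R/\epsilon$ lies in $[1,n]$ and makes $\Lambda=2R$.

For the lower bound, take $a,b\in\mathcal G$ with disjoint supports. Put $g=f_\theta=a$ and $h_\theta=(1-\epsilon)a+\epsilon b$ for every $\theta$. This shows that $S\ge\epsilon$. Theorem 3 gives $S\ge c\min\{\gamma,R\}-C\epsilon$, and the two inequalities together prove the claim. $\square$

### 7.3 Proof of Theorem 2

Let $T_{ij}^\eta=\int\phi_{ij}^\eta(g-f_i)\,d\nu$ and $\xi=\max_{i,j}\sup_\eta|\hat T^\eta_{ij}-T^\eta_{ij}|$. We can write
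$$\phi_{ij}^\eta=\frac{Y}{|Y|+\eta},\qquad Y=\frac{f_j-f_i}{f_i+f_j+1}.$$
This is an increasing function of $Y$ with values in $[-1,1]$. Thus $\sup_\eta|\hat T_{ij}^\eta-T_{ij}^\eta|$ is at most twice the Kolmogorov distance between the empirical and true laws of $Y$. That distance exceeds $s$ with probability at most $2e^{-2ns^2}$ (Massart, 1990). Consequently
$$P(\xi>s)\le2N^2e^{-ns^2/2},\qquad E\xi\le C\sqrt{(\log N)/n}.$$

Let $\mathcal E$ be the event that, for both models, $\xi\le\zeta$ and $|\hat G-G|\le\zeta$ at every grid point. By G3 and R2, $P(\mathcal E^c)\le1/n$. Three lemmas complete the preparation.

**Lemma 2** (Separation). On $\mathcal E$, $\mathrm{TV}(f_i,f_j)\le C\max(V_i,V_j)$ for all $i,j\in\Theta_0$.

*Proof.* Put $t=\mathrm{TV}(f_i,f_j)$, which we may assume positive, and put $v=\max(V_i,V_j)$ and $\eta=\min(t,\eta_*)$. Since $\phi_{ji}^\eta=-\phi_{ij}^\eta$, Cauchy–Schwarz gives
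$$\hat T^\eta_{ij}+\hat T^\eta_{ji}=\int\phi^\eta_{ij}(f_j-f_i)\,d\nu\ge\frac{4t^2}{2t+3\eta}\ge\frac{4t}5.$$
Hence $v\ge2\eta/5$, which suffices if $t\le\eta_*$.

Otherwise we are in the finite setting, with $r\le Kt$ and $K\zeta\le5v/2$. One of the two densities, say $f_i$, is at distance at least $t/2$ from $g$. By G1 and Cauchy–Schwarz, $G(g,f_i)\ge ct^2/(t+r)\ge ct/K$. Therefore
$$v\ge K\big(G(g,f_i)-2\zeta\big)\ge ct-5v.\qquad\square$$

**Lemma 3** (Stability of the scores). On $\mathcal E$, $|V_i^F-V_i^H|\le C\Lambda$ for every $i\in\Theta_0$.

*Proof.* The argument does not use Condition 1, so by symmetry it suffices to bound $V_i^H-V_i^F$. By G2, the first terms in (4) differ by at most $CK\epsilon$.

Fix $j$ and $\eta\le\eta_*$. If $\eta\le\max(V_i^F,\Lambda)$, then $\min(\eta,\hat T^H)\le V_i^F+\Lambda$. Assume therefore that $\eta>\max(V_i^F,\Lambda)$. It suffices to show that $|\hat T^H-\hat T^F|\le C\Lambda$.

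Let $\psi=|\phi^H-\phi^F|$, so that $\psi\le2$. The map $Y\mapsto Y/(|Y|+\eta)$ is $1/\eta$-Lipschitz, and
$$|Y^F-Y^H|\le\frac{2(|f_i-h_i|+|f_j-h_j|)}{f_i+f_j+1}.$$
It follows that
$$\int\psi\,(f_i+1)\,d\nu\le8\epsilon/\eta.\tag{12}$$
Put $X=\int\psi|g-f_i|\,d\nu$. From
$$T^H-T^F=\int(\phi^H-\phi^F)(g-f_i)\,d\nu+\int\phi^H(f_i-h_i)\,d\nu$$
we get $|\hat T^H-\hat T^F|\le X+2\epsilon+2\zeta$. It remains to show that $X\le C\Lambda$.

In the bounded setting, $|g-f_i|\le M(f_i+1)$. Hence (12) gives $X\le8M\epsilon/\eta\le8\Lambda$.

In the finite setting, $\eta>V_i^F$ and $\eta>K\zeta$ imply $G(g,f_i)\le\eta/K+2\zeta\le3\eta/K$. By Cauchy–Schwarz, G1 and (12),
$$X^2\le CG(g,f_i)\int\psi^2\{|g-f_i|+r(f_i+1)\}\,d\nu\le\frac{C\eta}K\Big(X+\frac{r\epsilon}\eta\Big).$$
Thus $X\le C\big(\eta_*/K+\sqrt{r\epsilon/K}\big)$. The first term in brackets equals $r/K^2+\zeta$. The second is the geometric mean of $K\epsilon$ and $r/K^2$. Both are at most $\Lambda$. $\square$

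For a function $W$ on $\Theta$ that is bounded away from zero, write $\pi_W$ for the probability measure proportional to $W^{-2(d+1)}\pi$.

**Lemma 4** (Power-law weights). Let $F$ satisfy R1, fix $\theta_*$, and put $\tau(\theta)=\mathrm{TV}(f_\theta,f_{\theta_*})$. Suppose that
$$\max(u,c_0\tau)\le U\le u+\tau\tag{13}$$
for some $u>0$ and $c_0\in(0,1]$. Then $\int\tau\,d\pi_U\le Cu$. If $U'$ is positive and bounded away from zero, with $|U'-U|\le\Delta$, then
$$\mathrm{TV}\Big(\int f_\theta\,d\pi_U,\int f_\theta\,d\pi_{U'}\Big)\le Cd\Delta.$$
Here $C$ depends only on $c_0$.

*Proof.* Suppose that $W\le As$ on $\{\tau\le s\}$ and $W\ge\tau/A$ elsewhere. Put $q=d+1$ and $p=\pi(\tau\le s)$, which is positive by R1. The normalising constant of $\pi_W$ is at least $(As)^{-2q}p$. Summing over dyadic shells gives
$$\int_{\tau>s}\tau^qW^{-2q}\,d\pi\le A^{2q}\sum_{l\ge0}(2^ls)^{-q}\,2^{(l+1)d}p=(2A^2/s)^qp.$$
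Jensen's inequality then yields
$$\int\tau\,d\pi_W\le(1+2A^4)s.\tag{14}$$
Taking $W=U$ and $s=u$ proves the first claim.

If $u\le2\Delta$, then (14) applies to both $U$ and $U'$ with $s=2\Delta/c_0$ and $A=3/c_0$. Both mixtures are then within $C\Delta$ of $f_{\theta_*}$.

If $u>2\Delta$, put $U_t=U+t(U'-U)$ for $t\in[0,1]$, and write $E_t$ for expectation under $\pi_{U_t}$. Since $U/2\le U_t\le3U/2$, (14) gives $E_t\tau\le Cu$. For a measurable set $B$ let $a(\theta)=\int_B(f_\theta-f_{\theta_*})\,d\nu$, so that $|a|\le\tau$. By (13),
$$\Big|\frac{\partial}{\partial t}E_ta\Big|=2q\,\Big|E_t\Big[(a-E_ta)\frac{U'-U}{U_t}\Big]\Big|\le2q\Delta\,E_t\frac{\tau+Cu}{U_t}\le Cd\Delta.$$
Integrate over $t$ and take the supremum over $B$. $\square$

We now prove Theorem 2. Work on $\mathcal E$, let $\theta_*\in\Theta_0$ minimise $V_i$, and put $u=n^{-1/2}+V_{\theta_*}$. Clearly $u\le U\le u+\tau$. If $i$ attains the minimum in (5) at $\theta$, Lemma 2 gives
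$$\tau(\theta)\le\mathrm{TV}(f_\theta,f_i)+CV_i\le CU(\theta).$$
Thus (13) holds.

By R2, some grid point $i$ has $\mathrm{TV}(g,f_i)\le\mathrm{mis}(g,F)+n^{-2}$. By G2 and $|T_{ij}^\eta|\le2\mathrm{TV}(g,f_i)$, it satisfies $V_i\le CK\,\mathrm{TV}(g,f_i)+\xi$. Lemmas 2 and 4 give
$$\int\mathrm{TV}(g,f_\theta)\,d\pi_F\le\mathrm{TV}(g,f_i)+CV_i+Cn^{-1/2}.$$
Taking expectations and adding $P(\mathcal E^c)$ proves (6).

Lemma 3 gives $|U^F-U^H|\le C\Lambda$. By Lemma 4, $m_F$ is within $Cd\Lambda$ of $\int f_\theta\,d\pi_H$, which is within $\epsilon$ of $m_H$. Since $P(\mathcal E^c)\le\Lambda$, this proves (7). $\square$

### 7.4 Proof of Theorem 3

It suffices to treat $N=2$, since a density can be repeated in a model. In both cases we split the sample space at random into large sets $A_1,A_2$ and a small set $A_0$. We then take
$$F=(p_{A_1\cup A_0},\,p_{A_2}),\qquad H=(p_{A_1},\,p_{A_2\cup A_0}),\tag{15}$$
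where $p_B$ is a density slightly tilted towards $B$. All the excess mass of $g$ lies on $A_0$. A rule given $F$ cannot locate $A_0$ inside $A_1\cup A_0$, so it must predict close to $f_1$. A rule given $H$ must likewise predict close to $h_2$.

#### 7.4.1 Bounded densities

Assume $\gamma>0$. Let $\alpha=\frac14\min\{\gamma,\sqrt{M\epsilon}\}$ and choose a rational $q\in[2\alpha/M,3\alpha/M]$, so that $q\le3/8$. Divide the space into $l$ cells of equal mass, where $ql$ and $(1-q)l/2$ are integers. Assign the cells uniformly at random subject to $\nu(A_0)=q$ and $\nu(A_1)=\nu(A_2)$. Put
$$p_B=1-\alpha+\alpha\mathbf 1_B/\nu(B),\qquad g=p_{A_0}.$$
All five densities are at most $M$, and $\mathrm{mis}(g,F)\le\alpha\le\gamma$. Moreover,
$$\mathrm{TV}(f_i,h_i)\le2\alpha q\le\epsilon,\qquad\mathrm{TV}(f_1,h_2)=\alpha\frac{1-q}{1+q}\ge\frac\alpha3.$$

Condition on $A_2$, which determines $F$. Under either $g$ or $f_1$, an observation comes from $\nu$ with probability $1-\alpha$ and otherwise from a randomly selected cell. When the selected cells are distinct, they form a uniform sample without replacement from the cells outside $A_2$. For $g$ this holds after averaging over $A_0$.

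The two laws of the sample therefore differ by at most $n^2/(ql)$ in TV, and
$$E\,\mathrm{TV}(m_F,f_1)\le\mathrm{Err}+n^2/(ql).$$
The same bound holds for $m_H$ and $h_2$. The triangle inequality gives $\alpha/3\le\mathrm{Ins}+2\,\mathrm{Err}+2n^2/(ql)$. Let $l\to\infty$. $\square$

#### 7.4.2 Finite spaces

Here repeated observations could reveal the concentration on $A_0$. The next lemma makes it indistinguishable from a small contamination, which a stable rule must tolerate.

**Lemma 5** (Hiding a concentrated perturbation). Let $D\ge3$ be an integer, let $\lambda_0>0$ and let $\alpha,q\in(0,1]$. Put
$$\bar\lambda=(1+\alpha)\lambda_0,\qquad w=\tfrac1{64}\Big(1/D+\sqrt{\bar\lambda/D}\Big).$$
If $\alpha\lambda_0\le q^2w$, there are probability measures $\mu_0,\mu_1$ on $[0,\infty)$ such that
$$\int|\lambda-\bar\lambda|\,d\mu_0\le q\alpha\lambda_0,\qquad\mu_1(\lambda\ne\lambda_0)\le2q,\qquad\int|\lambda-\lambda_0|\,d\mu_1\le3\alpha\lambda_0,$$
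and whose Poisson mixtures are within $2^{-D/2}$ in TV.

*Proof.* Let $a=\max(\bar\lambda,D/8)$, $b=\sqrt{aD/8}$ and $I=[a-b,a+b]\subset[0,\infty)$. The interval $I_0=[\bar\lambda-w,\bar\lambda+w]\cap[0,\infty)$ lies in $I$. For a polynomial $Q$ of degree at most $D$, the Markov and Bernstein inequalities state that
$$|Q'(\lambda)|\le\min\Big\{\frac{D^2}b,\ \frac D{\sqrt{b^2-(\lambda-a)^2}}\Big\}\sup_I|Q|\qquad(\lambda\in I).$$
If $\bar\lambda\le1/D$, then $b=D/8$ and $w\le1/(32D)$. If $\bar\lambda>1/D$, then $w\le\frac1{32}\sqrt{\bar\lambda/D}$, and $b^2-(\lambda-a)^2\ge\bar\lambda D/32$ on $I_0$. In both cases
$$\sup_{I_0}|Q'|\le\frac1{4w}\sup_I|Q|.\tag{16}$$
Put $I_1=\{\lambda\in I:|\lambda-\bar\lambda|\ge w\}$. Every point of $I_0$ is within $2w$ of $\bar\lambda+w\in I_1$. So (16) implies $\sup_I|Q|\le2\sup_{I_1}|Q|$.

Let $\mu$ give mass $1-q$ to $\lambda_0$ and mass $q$ to $\lambda_0+\alpha\lambda_0/q$. It is supported in $I_0$, has mean $\bar\lambda$, and has variance at most $\alpha^2\lambda_0^2/q$. Hence
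$$\Big|\int(\lambda-\bar\lambda)Q\,d\mu\Big|\le\frac{\alpha^2\lambda_0^2}q\sup_{I_0}|Q'|\le q\alpha\lambda_0\sup_{I_1}|Q|.$$
By the Hahn–Banach and Riesz theorems, this functional of $Q$ is represented by a signed measure on $I_1$ of norm at most $q\alpha\lambda_0$. Divide that measure by $\lambda-\bar\lambda$ to obtain $\sigma$. Then
$$\int|\lambda-\bar\lambda|\,d|\sigma|\le q\alpha\lambda_0,\qquad|\sigma|(I)\le q,$$
and every polynomial $P$ of degree at most $D$ satisfies
$$\int P\,d\mu=P(\bar\lambda)+\int\{P-P(\bar\lambda)\}\,d\sigma.$$
Writing $\delta_{\bar\lambda}$ for a point mass, set
$$\mu_1=\frac{\mu+\sigma_-}{1+\sigma_-(I)},\qquad\mu_0=\frac{\sigma_++(1-\sigma(I))\delta_{\bar\lambda}}{1+\sigma_-(I)}.$$
These are probability measures on $I$ with the same first $D$ moments, and they satisfy the three stated bounds.

Poisson mass functions obey $\sum_jP_\lambda(j)P_{\lambda'}(j)/P_a(j)=e^{(\lambda-a)(\lambda'-a)/a}$. By Cauchy–Schwarz, the squared TV between the two mixtures is therefore at most
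$$\frac14\sum_{l>D}\frac{\big\{\int(\lambda-a)^l\,d(\mu_1-\mu_0)\big\}^2}{a^l\,l!}\le\sum_{l>D}\frac{(D/8)^l}{l!}\le\sum_{l>D}(e/8)^l\le2^{-D}.\qquad\square$$

**Parameters.** We may assume $k\le n^3$. Otherwise we use only $n^3$ of the points, for which $R\ge1$ already. Let $\alpha=c_1\min\{\gamma,R\}$, where $c_1\le1/600$ is a small absolute constant.

If $\alpha<\epsilon$ there is nothing to prove, so assume $\alpha\ge\epsilon$. Then $r\ge\epsilon\ge n^{-1/2}$, so $k\ge(\log n)/4$ is large. Take
$$\lambda_0=4n/k,\qquad D=\lceil10\log n\rceil,\qquad q=\epsilon/(200\alpha).$$
Then $w\ge cr\lambda_0$ with an absolute constant $c$. Since $\alpha^3\le c_1^3\epsilon^2r$, the hypothesis of Lemma 5 holds when $c_1$ is small enough.

**The random instance.** Let $q'=\mu_1(\lambda\ne\lambda_0)$. Assign each point independently to $A_0,A_1,A_2$ with probabilities proportional to $q',1-q',1-q'$. Put $\lambda_x=\lambda_0$ outside $A_0$. On $A_0$, draw the $\lambda_x$ independently from $\mu_1(\cdot\mid\lambda\ne\lambda_0)$. Let $g\propto\lambda$, and use $p_B\propto1+\alpha\mathbf 1_B$ in (15).

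Normalising two nonnegative vectors $y,z$ gives distributions within $\|y-z\|_1/\|z\|_1$ in TV. By Markov's inequality and the law of large numbers, each of the following events has probability at least $0.99$.

1. $|A_0|\le200qk$. Then $F$ and $H$ are $\epsilon$-neighbours.
2. $\sum_x|\lambda_x-\lambda_0|\le300\alpha\lambda_0k$. Then $\mathrm{mis}(g,F)\le301\alpha\le\gamma$ and $\sum_x\lambda_x\ge2n$.
3. $|A_1|,|A_2|\ge k/4$. Then $\mathrm{TV}(f_1,h_2)\ge\alpha/8$. Indeed, $\mathbf 1_{A_1}/|A_1|-\mathbf 1_{A_2}/|A_2|$ has oscillation at most $8/k$, and its expectations under $f_1$ and $h_2$ differ by at least $\alpha/k$.

Draw independent counts $Z_x\sim\mathrm{Poisson}(\lambda_x)$ and list the resulting observations in random order. Let $\mathcal Z$ be the event that there are at least $n$ of them. Given the instance and $\mathcal Z$, the first $n$ form an independent sample from $g$, to which we apply the rule. If $\sum_x\lambda_x\ge2n$, then $\mathcal Z$ fails with probability at most $2/n$.

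By Markov's inequality, the probability that events 1, 2 and $\mathcal Z$ hold while $\mathrm{TV}(m_F,m_H)>100\,\mathrm{Ins}$ is at most $0.01$.

**The comparison instance.** Given $A_2$, the rates outside $A_2$ are independent with law $\mu_1$. Draw them from $\mu_0$ instead, and call the resulting density $g_0$. This leaves $F$ unchanged. It changes the joint law of $(A_2,Z)$ by at most $k2^{-D/2}=o(1)$ in TV.

In the comparison instance, with probability at least $0.99$,
$$\sum_{x\notin A_2}|\lambda_x-\bar\lambda|\le100q\alpha\lambda_0k=\epsilon\lambda_0k/2.$$
In that case $\mathrm{TV}(g_0,f_1)\le\epsilon$ and $\sum_x\lambda_x\ge2n$. The model $(g_0,f_2)$ is then a correctly specified $\epsilon$-neighbour of $F$, so
$$E_{g_0}\mathrm{TV}(m_F,f_1)\le\mathrm{Ins}+\mathrm{Err}+\epsilon.$$
Consequently the event
$$\mathcal Z\cap\{\mathrm{TV}(m_F,f_1)\le100(\mathrm{Ins}+\mathrm{Err}+\epsilon)\}$$
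has probability at least $0.98-2/n$ in the comparison instance. It depends only on $A_2$, $Z$ and the random order. Hence it has probability at least $0.95$ in the original instance. By symmetry, the same holds for $m_H$ and $h_2$.

All the required events therefore occur together with positive probability. On their intersection, the triangle inequality gives
$$\alpha/8\le300\,\mathrm{Ins}+200\,\mathrm{Err}+200\epsilon.\qquad\square$$

### 7.5 Proof of Proposition 1

On $\{0,\dots,N\}$, let $g$ be the point mass at $0$, so that the sample is deterministic. Let $f_i$ give mass $t_i$ to $i$ and the rest to $0$. A posterior rule gives weights $p_i(t)$, and $\mathrm{TV}(g,m_F)=\sum_ip_it_i$.

Average the map $t\mapsto p(t)$ over permutations of the indices. This preserves the accuracy bound and, by convexity, does not increase the instability on this family. We may therefore assume that the map is equivariant.

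Let $n_0=1$, let $n_j=4^j+4^{j-1}$ for $1\le j\le J$, and put $N=\sum_jn_j\le4^{J+1}$. In $F$, give $n_j$ indices the value $t_i=\gamma+j\epsilon\le1$, and call them level $j$. Each of the corresponding points receives the same predictive mass $a_j$, and $\sum_jn_ja_j\le A\gamma$.

Levels $j\ge J/2$ have $t_i\ge2A\gamma$, so their total posterior weight is at most $1/2$. Hence $\sum_{j<J/2}n_ja_j\ge\gamma/2$. Also, some $l\in[J/2,J]$ has $n_la_l\le2A\gamma/J\le\gamma/2$.

Form $H$ by exchanging $4^j$ indices of level $j$ with $4^j$ indices of level $j+1$, for each $j<J$. The sizes $n_j$ allow these exchanges to be disjoint. Thus $H$ is an $\epsilon$-neighbour of $F$, and its vector $t$ is a permutation of that of $F$. Consider the set of indices that move up from levels below $l$. By equivariance, comparing its mass under the two predictives gives
$$\mathrm{TV}(m_F,m_H)\ge\sum_{j<l}4^j(a_j-a_{j+1})\ge\frac35\sum_{j<l}n_ja_j-\frac15n_la_l\ge\frac\gamma5.\qquad\square$$
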